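# A lower bound for fixed row orderings in the LP dual active set algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract** The LP Dual Active Set Algorithm, as implemented by Davis and Hager, factors matrices $\mathbf{A}_F\mathbf{A}_F^\mathsf{T}$ in one row ordering computed beforehand from $\mathbf{A}$. We bound what any such ordering, even a random one, can guarantee. Suppose that $\mathbf{A}$ has full row rank and has either generic nonzero entries or at most two nonzeros per column. Let $w\ge2$ be the structural length of the longest column in the Cholesky factor of $\mathbf{A}\mathbf{A}^\mathsf{T}$, minimized over all orderings. We construct a random linear program with matrix $\mathbf{A}$ such that, for each fixed ordering, the factor at the optimal basis has a column of length $\Omega(w/\log^2 w)$ with probability at least $1/8$. This includes networks, where every basis can be factored without fill in an ordering of its own. For planar networks the bound improves to $w/12$. For cubic expander networks a random ordering achieves $O(w/\log w)$ in expectation, so at most one logarithm can be removed.

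**Keywords** Dual active set algorithm · Linear programming · Sparse Cholesky factorization · Elimination ordering · Treewidth

**Mathematics Subject Classification** 90C05 · 65F50 · 05C83

## 1 Introduction

We give a lower bound on the size of the Cholesky factors in an active set method whose row ordering is fixed in advance. The bound applies to each sparsity pattern individually. We prove it as a statement about the forests in a graph, and then transfer it to the linear program (LP)

$$\min\ \mathbf{c}^\mathsf{T}\mathbf{x}\quad\text{subject to}\quad \mathbf{A}\mathbf{x}=\mathbf{b},\quad \mathbf{x}\ge\mathbf{0}. \tag{1}$$

Throughout, $\mathbf{A}$ is an $m$ by $n$ matrix of rank $m$.

A barrier method for (1) factors matrices with the pattern of $\mathbf{A}\mathbf{A}^\mathsf{T}$. The LP Dual Active Set Algorithm (LP DASA) factors $\mathbf{A}_F\mathbf{A}_F^\mathsf{T}$ plus a diagonal shift, where $F$ indexes the free columns. Davis and Hager [8] identify the greater sparsity of this matrix as an advantage of the method. Their code orders the rows once, by nested dissection of $\mathbf{A}\mathbf{A}^\mathsf{T}$, and keeps that ordering as $F$ changes. They justify this rule by noting that no $F$ causes more fill than the set of all columns.

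This argument leaves room for improvement. At the solution of a nondegenerate LP, $F$ is a basis, and bases can be much simpler than the whole matrix. For a network they are spanning trees. One might hope for an ordering designed for bases, perhaps randomized, that always ends with a factor much smaller than the barrier factor.

To measure what is possible, let $\omega(G_F,\pi)$ be the largest number of structural nonzeros in a column of the factor of $\mathbf{A}_F\mathbf{A}_F^\mathsf{T}$ under the ordering $\pi$. Let $w$ be the corresponding number for $\mathbf{A}\mathbf{A}^\mathsf{T}$ under its best ordering. The best guarantee available to an ordering chosen from $\mathbf{A}$ alone is

$$\rho(\mathbf{A})=\min_{\mu}\ \max_{F\text{ a basis}}\ \mathbb{E}_{\pi\sim\mu}\,\omega(G_F,\pi),$$

where $\mu$ ranges over probability distributions on orderings. Suppose that $w\ge2$ and that $\mathbf{A}$ has generic nonzero entries or at most two nonzeros per column. Our main result implies that

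$$\frac{\gamma}{8}\,\frac{w}{\log^2 w}\ \le\ \rho(\mathbf{A})\ \le\ w, \tag{2}$$

where $\gamma>0$ is an absolute constant. If the graph of $\mathbf{A}\mathbf{A}^\mathsf{T}$ also has bounded degree, the same comparison holds for total storage and factorization work, with higher powers of $\log m$. Under these assumptions, ordering for $\mathbf{A}\mathbf{A}^\mathsf{T}$ is therefore nearly the best fixed strategy, and its worst basis costs nearly as much as the barrier matrix. For a network on a cubic expander, every fixed strategy needs $\Omega(m^3/\log^6 m)$ expected operations at some optimal basis, although $O(m)$ suffice if the ordering may depend on the basis.

Classical lower bounds for elimination [12,14] concern a single graph and rest on its lack of small separators. They give nothing for a forest. In the opposite direction, a theorem of van den Heuvel and Kierstead [11] implies that any $q$ forests on $m$ common vertices share an ordering with columns of length $O(q\log m)$. A proof of (2) must therefore use many forests.

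A random comb handles the grid (see Sect. 6). Combined with the excluded grid theorem of Chuzhoy and Tan [6], this gives a general bound of order $w^{1/9}$, up to logarithms. That route cannot pass $\sqrt w$, since a graph with $O(w)$ vertices has no larger grid minor. We know of no earlier study of $\rho(\mathbf{A})$.

Our proof uses a known technique for growing a forest minor one vertex at a time. It goes back to Bienstock, Robertson, Seymour and Thomas [3], and was developed for treewidth by Diestel, Jensen, Gorbunov and Thomassen [9] and by Leaf and Seymour [13]. The new ingredient is a random growth process in which an ordering cannot anticipate which branches will carry many descendants.

Section 2 treats deterministic orderings. Section 3 presents the growth technique, and Sect. 4 proves (2). Storage, work, and collections of orderings are considered in Sect. 5. Section 6 examines the sharpness of (2).

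### 1.1 Notation

Logarithms are to base 2. The graph $G_F$ has the rows of $\mathbf{A}$ as vertices. Two rows are adjacent when a column in $F$ has nonzeros in both. We write $G_{\mathbf A}$ when $F$ consists of all columns. A *basis* is a set of $m$ linearly independent columns. A *network matrix* is the node-arc incidence matrix of a connected graph, with one unit column appended to give full rank.

For a vertex set $C$ in a graph $H$, the induced subgraph is $H[C]$, and $N_H(C)$ is the set of vertices outside $C$ with a neighbor in $C$. An ordering $\pi$ gives each vertex $v$ a position $\pi(v)$, and $V_t$ is the set of vertices in the first $t$ positions.

Let $\ell_v(H,\pi)$ be the number of nonzeros, including the diagonal, in column $v$ of the Cholesky factor of a matrix with graph $H$. As in [8], numerical cancellation is ignored. Define

$$\omega(H,\pi)=\max_v \ell_v(H,\pi),\qquad S_p(H,\pi)=\sum_v \ell_v(H,\pi)^p .$$

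Thus $S_1$ is the storage, and $S_2$ is the operation count of the standard factorization up to a constant factor. The minima over $\pi$ are $\omega^*(H)$ and $S_p^*(H)$. The treewidth of $H$ is $\omega^*(H)-1$ [4].

## 2 Bases and deterministic orderings

Let $C_v$ be the component of $H[V_{\pi(v)}]$ that contains $v$. The path theorem of Rose, Tarjan and Lueker [16] says that the off-diagonal nonzeros of column $v$ lie exactly in the rows $N_H(C_v)$. In particular, adding edges to $H$ cannot decrease any $\ell_v$. Applying the theorem to the last vertex of a component gives

$$\omega(H,\pi)\ge 1+|N_H(C)|\quad\text{for every } t \text{ and every component } C \text{ of } H[V_t]. \tag{3}$$

The rows of a column form a clique in the filled graph. Hence a column of length $\omega$ is accompanied by distinct columns of lengths at least $\omega-1,\dots,1$, and

$$S_p(H,\pi)\ge \frac{\omega(H,\pi)^{p+1}}{p+1}. \tag{4}$$

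The following condition lets us pass from forests to bases:

**(B)** Every forest in $G_{\mathbf A}$ is a subgraph of $G_F$ for some basis $F$.

**Lemma 1** *Condition* (B) *holds if each column of $\mathbf{A}$ has at most two nonzeros. For any pattern that admits rank $m$, it holds for almost all values of the nonzero entries.*

*Proof* Root each tree of the forest. For each edge, select a column with nonzeros at both ends. Assign to each selected column the child end of one edge for which it was selected. Distinct columns receive distinct rows, so these rows and columns form a square submatrix with nonzero diagonal.

Its determinant is a nonzero polynomial in the entries, and only finitely many such polynomials arise. If each column has at most two nonzeros, the submatrix is triangular when sorted by depth. In either case, the selected columns are independent and extend to a basis. □

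Every basis $F$ is optimal for some LP. Take

$$\mathbf{b}=\mathbf{A}_F\mathbf{1},\qquad c_j=0\ \ (j\in F),\qquad c_j=1\ \ (j\notin F). \tag{5}$$

The unique solution $\mathbf{x}^*$ of (1) then equals 1 on $F$ and 0 elsewhere. The primal vector obtained from a solve in LP DASA vanishes outside the current free set. If it is at distance less than 1 from $\mathbf{x}^*$, that free set contains $F$. Lower bounds for $G_F$ thus apply whatever line search or proximal parameters are used. Equation dropping is discussed in Remark 2.

When the ordering is known, a bad basis is easy to find.

**Theorem 1** *Let $\pi$ be any ordering.*

(a) *Some basis $F$ satisfies $\omega(G_F,\pi)=\omega(G_{\mathbf A},\pi)$.*

(b) *Suppose that* (B) *holds and $G_{\mathbf A}$ has maximum degree $d\ge1$. For each $p\ge1$, some basis $F$ satisfies $S_p(G_F,\pi)\ge d^{-p}S_p(G_{\mathbf A},\pi)$.*

*Proof* Write $G=G_{\mathbf A}$, and form the components $C_v$ in $G$.

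(a) Let $v$ index a longest column, and call row $v$ covered. While some column has a nonzero in a covered row of $C_v$ and another in an uncovered row, select it and call all its rows covered. Each selected column has a nonzero in a row where the earlier ones vanish, so the selected columns extend to a basis $F$.

At termination, $C_v\cup N_G(C_v)$ is covered. Each covered row is joined to $v$ in $G_F$ by a path with interior in $C_v$. Hence $\ell_v(G_F,\pi)=\ell_v(G,\pi)$.

(b) Process the vertices $u$ in order. For each component of $G[V_{\pi(u)-1}]$ adjacent to $u$, choose uniformly one edge from $u$ to that component. The chosen edges form a forest $T$, and by induction $T[V_t]$ and $G[V_t]$ have the same components for every $t$.

If $u\in N_G(C_v)$, then with probability at least $1/d$ one of the edges chosen for $u$ ends in $C_v$. Thus $\mathbb{E}\,\ell_v(T,\pi)\ge \ell_v(G,\pi)/d$. Jensen's inequality gives $\mathbb{E}\,S_p(T,\pi)\ge d^{-p}S_p(G,\pi)$, and (B) completes the proof. □

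Both constructions inspect $\pi$. They give no bound for random orderings, which can do better by an unbounded factor (Theorem 5). We need a distribution on forests that does not depend on $\pi$.

## 3 Growing paths in a graph of large treewidth

Let $G$ be a graph with $\omega^*(G)=w$. By the theorem of Seymour and Thomas [17], $G$ has a *bramble* of order $w$. This is a collection of connected vertex sets, any two of which intersect or are joined by an edge, such that no set of fewer than $w$ vertices meets them all.

For $|Z|<w$, exactly one component of $G-Z$ contains a member of the bramble. Denote it by $\beta(Z)$. For sets $Q$ and $Z$ of size less than $w$, we have

$$Q\cap\beta(Z)=\emptyset\ \Longrightarrow\ \beta(Z)\subseteq\beta(Q),\qquad\text{and}\qquad \beta\big(N_G(\beta(Z))\big)=\beta(Z). \tag{6}$$

Call a set $Z$ with $|Z|<w$ *tight* if there is no $Q\ne Z$ with $|Q|\le|Z|$ and $\beta(Q)\subseteq\beta(Z)$. The empty set is tight. By (6), a tight set satisfies $Z=N_G(\beta(Z))$.

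A *strand* is a path in $G$, possibly a single vertex, traversed from its *first vertex* to its *tip*. A collection of vertex-disjoint strands is *admissible* if the set $Z$ of tips is tight and no strand meets $\beta(Z)$. The next two lemmas are versions of arguments in [3,9,13]. We include proofs because we need to choose the forest while it grows.

**Lemma 2** *Let $Z$ be the set of tips of an admissible collection, with $|Z|+1<w$, and let $v\in\beta(Z)$. After $v$ is added as a new strand, the strands can be prolonged at their tips to form an admissible collection.*

*Proof* Put $Z^+=Z\cup\{v\}$. By (6), $\beta(Z^+)\subseteq\beta(Z)\setminus\{v\}$. Since $Z$ is tight,

$$\beta(Q)\subseteq\beta(Z^+)\ \Longrightarrow\ |Q|\ge|Z^+|. \tag{7}$$

Consider the sets $Q$ with $|Q|=|Z^+|$ and $\beta(Q)\subseteq\beta(Z^+)$. Each satisfies $Q=N_G(\beta(Q))$, by (6) and (7). Choose one of them, $Z'$, with $\beta(Z')$ minimal under inclusion. If $|Q|\le|Z'|$ and $\beta(Q)\subseteq\beta(Z')$, then $|Q|=|Z'|$ by (7), and $\beta(Q)=\beta(Z')$ by minimality. Hence $Q=Z'$, and $Z'$ is tight.

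Let $H$ be the subgraph induced by $(\beta(Z^+)\cup Z^+)\setminus\beta(Z')$. It contains both $Z^+$ and $Z'$. Suppose that a set $Q$ of fewer than $|Z^+|$ vertices of $H$ meets every path from $Z'$ to $Z^+$ in $H$.

Any path in $G$ from $\beta(Z')$ to $Z^+$ contains such a path: stop at its first vertex in $Z^+$, and take the part after its last visit to $\beta(Z')$. Thus the component of $G-Q$ containing $\beta(Z')$ avoids $Z^+$. This component is $\beta(Q)$, so $\beta(Q)\subseteq\beta(Z^+)$, contrary to (7).

By Menger's theorem, $H$ contains $|Z^+|$ disjoint paths from $Z^+$ to $Z'$. Apart from their first vertices, they lie in $\beta(Z^+)\setminus\beta(Z')$. Appending them to the strands gives an admissible collection with tips $Z'$. □

We use Lemma 2 in two ways. To create a *root*, take any $v\in\beta(Z)$. To create a *child* of a strand $s$, take $v\in\beta(Z)$ adjacent to the current tip of $s$. Such a vertex exists because $Z=N_G(\beta(Z))$. The edge from that tip to $v$ is the child's *attaching edge*.

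**Lemma 3** *Let $Z$ be tight, and let $X,Y\subseteq Z$ be disjoint sets of size $q$, where $|Z|+q\le w$. There are $q$ vertex-disjoint paths from $X$ to $Y$ with interiors in $\beta(Z)$.*

*Proof* Otherwise, by Menger's theorem, a set $Q$ with $|Q|<q$ separates $X$ from $Y$ in $G[\beta(Z)\cup X\cup Y]$. The connected set $C=\beta(Z\cup Q)$ lies in $\beta(Z)\setminus Q$. It therefore cannot have neighbors in both $X\setminus Q$ and $Y\setminus Q$.

Suppose it has none in $X\setminus Q$. Then $N_G(C)\subseteq(Z\setminus X)\cup Q$ has fewer than $|Z|$ elements. Since $\beta(N_G(C))=C\subseteq\beta(Z)$, this contradicts tightness. The other case is symmetric. □

## 4 The lower bound for random orderings

**Theorem 2** *There is an absolute constant $\gamma\in(0,1]$ with the following property. Every graph $G$ with $w=\omega^*(G)\ge2$ has a probability distribution on its forests $T$ such that, for every ordering $\pi$,*

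$$\Pr\left[\omega(T,\pi)\ge\frac{\gamma w}{\log^2 w}\right]\ge\frac18 .$$

Since $\omega(T,\pi)\ge1$, we may assume that $w$ exceeds any given constant. Let $r$ be the largest integer with $11r2^r\le w$, and set $k=2^r$. Then

$$16<r\le\log w,\qquad k>\frac{w}{22(r+1)}. \tag{8}$$

### 4.1 Construction of the forest

A *generation* is a set of strands divided into *families* of equal size. We use two operations.

To *split* a generation, give each of its strands two children, one child at a time, by Lemma 2. The children of each family form a family. The *core* of a strand is the path that it forms when the splitting of its generation is complete. A strand may be prolonged later, but its core does not change. The attaching edges of both children start in the core.

To *halve* the children, arrange their families in pairs and keep one family from each pair, using independent fair coins. The children kept form the next generation. The others remain in the admissible collection but receive no children.

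A round of splitting and halving preserves the size of the generation and halves the number of families. In Algorithm 1, all strands belong to one admissible collection. Every choice other than a coin toss follows a fixed rule, depending only on $G$ and the earlier tosses.

**Algorithm 1** Random forest

1. For $g=1,2$, create group $g$ as follows. Start $k$ roots, each a family by itself, and perform $r-16$ rounds of splitting and halving. Let $D_g$ be the set of $k(r-16)$ strands that were split. Let $E_g$ be the last generation; its $k$ strands descend from $2^{16}$ roots.
2. Choose $g\in\{1,2\}$ by a fair coin. Let $g'$ be the other index.
3. Make each strand of $E_g$ a family by itself, and perform $r$ rounds of splitting and halving.
4. Perform $\lceil\log r\rceil$ further rounds of splitting, keeping all children. Call the last generation the *leaves*. There are at least $kr$ and fewer than $2kr$ leaves.
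5. By Lemma 3, join the tips of the strands in $D_{g'}$ to the tips of equally many leaves.
6. Let $T$ consist of the strands of group $g$ (including those from steps 3 and 4), their attaching edges, the strands in $D_{g'}$, and the paths from step 5.

Steps 1, 3 and 4 create fewer than $4kr+2kr+4kr=10kr$ strands in total, and $|D_{g'}|<kr$. Since $11kr\le w$, the hypotheses of Lemmas 2 and 3 hold throughout.

Group $g$ with its attaching edges is a forest. Each strand of $D_{g'}$ is joined to it by one path, and the attaching edges of group $g'$ are omitted. Hence $T$ is a forest.

The idea is to compare the two groups at a suitable point of the elimination. Lemma 4 shows that an ordering is unlikely to delay one group without leaving many of its strands unfinished. Lemma 5 shows that the other group is likely either to have a long column already or to reach many of those strands through eliminated vertices.

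### 4.2 Unfinished strands

Fix $\pi$ for the rest of the proof. For a strand $s$ that has been split, let $\tau(s)$ be the largest position of a vertex in its core. For any strand $s$, let $M(s)$ be the maximum of $\tau$ over its proper ancestors, with $M(s)=0$ for a root.

For $g=1,2$, let $t_g$ be the least $t$ such that at least half the strands of $E_g$ satisfy $M(s)\le t$. This is the position of a vertex in group $g$. The groups are disjoint, so $t_1\ne t_2$.

**Lemma 4** *For each fixed $g\in\{1,2\}$, with probability at least $7/8$, at least $k/4$ strands $s\in D_g$ satisfy $\tau(s)\ge t_g$.*

*Proof* The threshold $t_g$ depends on the coins, so we estimate all thresholds at once. Random halving is used in a related way to approximate quantiles in [1].

Number the generations of group $g$ in step 1 from $0$ to $r-16$. Let $\Phi_i(t)$ be the fraction of generation $i$ with $M(s)>t$, so that $\Phi_0(t)=0$ for $t\ge0$. For $i<r-16$, let $n_i(t)$ be the number of strands in generation $i$ with $\tau(s)>t$.

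Condition on the history through the splitting of generation $i$. Among its $2k$ children, the fraction with $M(s)>t$ is at most $\Phi_i(t)+n_i(t)/k$. These children form $f=2^{r-i}$ families. Let $\phi_j(t)$ and $\phi_j'(t)$ be the corresponding fractions in the two families of pair $j$. Represent the coins by independent signs $\varepsilon_j$. Halving changes the overall fraction by

$$\frac1f\sum_{j=1}^{f/2}\varepsilon_j\big(\phi_j(t)-\phi'_j(t)\big).$$

Let $R_i$ be the largest absolute value of this expression over all $t$. Then

$$\Phi_{i+1}(t)\le\Phi_i(t)+\frac{n_i(t)}{k}+R_i\qquad\text{for all } t\ge0. \tag{9}$$

To bound $R_i$, let $\xi_j$ be the value of $M$ at a uniformly chosen member of the first family in pair $j$. Make these choices independently of each other and of the signs. Since $\phi_j(t)=\Pr[\xi_j>t]$, Jensen's inequality gives

$$\mathbb{E}\max_t\Big|\sum_j\varepsilon_j\phi_j(t)\Big|\ \le\ \mathbb{E}\max_t\Big|\sum_{j:\,\xi_j>t}\varepsilon_j\Big|\ \le\ 2\sqrt{f/2}.$$

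For the last step, fix the $\xi_j$ and sort them. The sums are then partial sums of $f/2$ independent signs, and Doob's $L^2$ maximal inequality applies. The same bound holds for $\phi'_j$, so $\mathbb{E}R_i\le\sqrt{8/f}$.

The values of $f$ are distinct powers of 2, the smallest being $2^{17}$. Therefore

$$\mathbb{E}\sum_i R_i\le\frac{2^{-7}}{1-2^{-1/2}}<\frac1{32}.$$

By Markov's inequality, $\sum_iR_i\le1/4$ with probability at least $7/8$. On this event, sum (9) over $i$ and put $t=t_g-1$. The definition of $t_g$ gives $\Phi_{r-16}(t_g-1)>1/2$, and hence $\sum_i n_i(t_g-1)\ge k/4$. □

### 4.3 Reaching the leaves

Condition on steps 1 and 2, and put $t=t_g$ for the chosen group $g$. Call a strand of this group *reachable* if $M(s)\le t$. Call it *blocking* if it is reachable, is split in step 3 or 4, and satisfies $\tau(s)>t$. Set

$$a=\left\lfloor \frac{k}{128r}\right\rfloor .$$

**Lemma 5** *With conditional probability at least $3/8$, there are at least $a$ blocking strands or at most $k/8$ unreachable leaves.*

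*Proof* Step 3 ends with one family, so all leaves descend from a single strand $s_0\in E_g$. This strand is uniformly distributed in $E_g$. By the definition of $t_g$, it is reachable with probability at least $1/2$.

Mark the first $a$ blocking strands, or all of them if there are fewer. Here strands are taken by generation, and in a fixed order within each generation. Whether a strand is marked is thus determined as soon as its generation has been split, before the next coins are tossed.

Consider a strand in a generation of size $K\ge k$, and follow the fraction of each later generation that descends from it. Splitting preserves this fraction, and halving preserves its conditional expectation. When its generation has just been split, the conditional expectation of its share of the leaves is therefore $1/K\le1/k$.

At most $a$ strands are marked, so the expected number of leaves with a marked ancestor is at most

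$$2kr\cdot\frac ak\le\frac{k}{64}.$$

With probability at least $7/8$, this number is at most $k/8$. With probability at least $3/8$, this bound holds and $s_0$ is reachable.

Suppose that both events occur. For an unreachable leaf, consider its oldest ancestor with $\tau(s)>t$. This ancestor is reachable and is either $s_0$ or a descendant of $s_0$, so it is blocking. If there are fewer than $a$ blocking strands, all are marked, and at most $k/8$ leaves are unreachable. □

### 4.4 Proof of the bound

*Proof of Theorem 2* The conclusion of Lemma 4 holds for both groups with probability at least $3/4$. Given step 1, the coin in step 2 yields $t_g<t_{g'}$ with probability $1/2$. These events and the conclusion of Lemma 5 therefore hold together with probability at least

$$\frac34\cdot\frac12\cdot\frac38>\frac18 .$$

Assume that they hold, and let $t=t_g$.

Let $s$ be a reachable strand other than a root. The cores of its proper ancestors lie in $V_t$ and are joined by attaching edges. They lie in one component $C$ of $T[V_t]$, which depends only on the root of $s$. The first vertex of $s$ has a neighbor in $C$.

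It follows that any connected subgraph of $T$ containing the first vertex of $s$ and a vertex outside $V_t$ contains a vertex of $N_T(C)$. To find one, walk in the subgraph from the first vertex of $s$ and stop at the first vertex outside $V_t$. We apply this observation in the two cases of Lemma 5.

*Case 1. There are at least $a$ blocking strands.* They descend from at most $2^{16}$ roots, so at least $2^{-16}a$ of them share a root. Their cores are disjoint, and each contains a vertex outside $V_t$. Hence $|N_T(C)|\ge2^{-16}a$ for one component $C$.

*Case 2. At most $k/8$ leaves are unreachable.* At least $k/4$ strands in $D_{g'}$ satisfy $\tau(s)\ge t_{g'}>t$. At least $k/8$ of them are joined in step 5 to reachable leaves. For each such strand, take its union with the joining path and the leaf. These connected subgraphs are disjoint, and each contains a vertex outside $V_t$. All leaves have the same root, so $|N_T(C)|\ge k/8$ for one component $C$.

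In both cases, (3) gives $\omega(T,\pi)\ge2^{-16}a$. By (8), this is at least a constant multiple of $w/\log^2w$. □

**Theorem 3** *Suppose that $\mathbf{A}$ satisfies* (B) *and $w=\omega^*(G_{\mathbf A})\ge2$. There is a distribution on $(\mathbf{b},\mathbf{c})$ for which* (1) *has a unique solution, the support $F$ of that solution is a basis, and every ordering $\pi$ satisfies*

$$\Pr\left[\omega(G_F,\pi)\ge\frac{\gamma w}{\log^2 w}\right]\ge\frac18 .$$

*For each distribution on orderings, there is a single such LP for which the same inequality holds, with the probability taken over $\pi$. In particular,* (2) *holds.*

*Proof* Draw $T$ as in Theorem 2, choose a basis $F$ with $T\subseteq G_F$, and define the LP by (5). Monotonicity of the column lengths gives the first claim. The second follows by averaging over $\pi$ and exchanging the two finite sums. This gives the lower bound in (2). The upper bound is attained by an optimal ordering for $G_{\mathbf A}$. □

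*Remark 1* Without (B), selecting one column for each edge of $T$ gives the same bound for a set $F$ of fewer than $m$ columns. These columns need not be independent.

*Remark 2* The equation dropping implemented in [8] removes only rows that contain a column singleton of $\mathbf{A}$. Applying Theorem 2 to the subgraph induced by the other rows gives a bound that survives dropping. For a network matrix, this reduces $w$ by at most one. The recursive dropping proposed in [8] is not covered. It can remove a tree leaf by leaf, and so acts as an ordering that depends on $F$.

*Remark 3* The rank-one modification of [7] visits the columns on one path of the elimination tree. Suppose that $\ell_v=\omega$ and that the modifying column of $\mathbf{A}_F$ has a nonzero in row $v$. The path then contains the whole clique used in (4), so the modification visits at least $\omega^2/2$ entries.

## 5 Storage, work, and several orderings

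Theorem 3 and (4) give lower bounds of order $w^2/\log^4w$ for expected storage and $w^3/\log^6w$ for expected work. For bounded degree, we can compare directly with the total cost of the best barrier factor. The accounting by levels follows Agrawal, Klein and Ravi [2].

**Corollary 1** *Suppose that* (B) *holds and $G_{\mathbf A}$ has maximum degree $d\ge1$. For each $p\in\{1,2\}$, there is a distribution on bases $F$ such that every ordering satisfies*

$$\mathbb{E}\,S_p(G_F,\pi)\ \ge\ \gamma'\,\frac{S_p^*(G_{\mathbf A})}{d\,\log^{3p+3}m},$$

*where $\gamma'>0$ is an absolute constant.*

*Proof* Every nonempty graph $H$ has a nonempty set of at most $\omega^*(H)$ vertices whose removal leaves components with at most half the vertices of $H$ [4]. Call the components of $G=G_{\mathbf A}$ the pieces of level 1. In each piece $P$, choose such a separator $\Sigma_P$, of size at most $w_P=\omega^*(G[P])$. The components of $G[P]-\Sigma_P$ are pieces of the next level. There are $\eta\le1+\log m$ levels. Let $W$ be the largest value of $\sum_P w_P^{p+1}$ over a single level.

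Order the separators from the deepest level to the first. If $Q$ is a piece strictly containing $P$, let $b(P,Q)$ be the number of vertices of $\Sigma_Q$ adjacent to $P$. Put $b(P,P)=|\Sigma_P|$. For $v\in\Sigma_P$, we have $C_v\subseteq P$, and so $\ell_v\le\sum_{Q\supseteq P}b(P,Q)$. By convexity,

$$S_p^*(G)\le\eta^{p-1}\sum_P\sum_{Q\supseteq P}w_P\,b(P,Q)^p\le\eta^{p-1}\sum_P\sum_{Q\supseteq P}\big(w_P^{p+1}+b(P,Q)^{p+1}\big).$$

Fix the levels of $P$ and $Q$. The first terms sum to at most $W$. For each $Q$, we have $b(P,Q)\le w_Q$ and $\sum_Pb(P,Q)\le d\,w_Q$, because the pieces of a level are disjoint. The second terms therefore sum to at most $dW$. Summing over pairs of levels gives

$$S_p^*(G)\le(d+1)\,\eta^{p+1}W. \tag{10}$$

Now apply Theorem 2 in each piece of a level attaining $W$, and let $T$ be the union of the forests. A piece with one vertex contributes 1 to $S_p$. By (4), every ordering satisfies

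$$\mathbb{E}\,S_p(T,\pi)\ge\frac{1}{8(p+1)}\left(\frac{\gamma}{\log^2m}\right)^{p+1}W .$$

Combine this with (10) and (B). □

A code could also store several orderings and choose among them after seeing $F$. For a polynomial number of orderings, this gains at most a polylogarithmic factor in the length of the longest column.

**Corollary 2** *There is an absolute constant $\alpha$ with the following property. Suppose that* (B) *holds, $w=\omega^*(G_{\mathbf A})\ge2$, and $h$ is a positive integer. For every collection $\Pi$ of fewer than $(8/7)^h$ orderings, some basis $F$ satisfies*

$$\omega(G_F,\pi)\ge\frac{w}{\alpha h^3\log^\alpha w}\qquad\text{for all }\pi\in\Pi .$$

*Proof* Chekuri and Chuzhoy [5] prove that, for an absolute constant $\alpha_0$, the graph $G_{\mathbf A}$ contains $h$ vertex-disjoint subgraphs of treewidth at least $q$ whenever $h^3q\le w/(\alpha_0\log^{\alpha_0}w)$. Take the largest such integer $q$. If $q=0$, the claim is trivial for $\alpha\ge\alpha_0$.

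Otherwise, apply Theorem 2 independently in these subgraphs, and let $T$ be the union of the forests. For each $\pi$, the probability that $\omega(T,\pi)<\gamma(q+1)/\log^2w$ is at most $(7/8)^h$. A union bound over $\Pi$, followed by (B), gives the result. □

## 6 How much randomization can gain

For planar patterns, no logarithmic loss is needed.

**Theorem 4** *If $G_{\mathbf A}$ is planar, then Theorem 3 holds with $w/12$ in place of $\gamma w/\log^2w$ and with $1/4$ in place of $1/8$.*

*Proof* A planar graph with no $q$ by $q$ grid minor has treewidth at most $6q-5$ [15]. Take $q=\lfloor(w+3)/6\rfloor$. If $q=0$, the claim is trivial. Otherwise $G_{\mathbf A}$ has this grid as a minor. Represent the grid vertices by disjoint trees in $G_{\mathbf A}$, and the grid edges by edges between those trees. The $q$ horizontal lines of the grid become disjoint trees, as do the $q$ vertical lines.

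Choose one of the $2q$ lines uniformly as a spine. Let $T$ be the union of the spine and all lines in the other direction. This comb is a tree.

Fix $\pi$, and let $t$ be the first time that $V_t$ contains $\lceil q/2\rceil$ whole lines in one direction, say vertical. Each new vertex completes at most one horizontal line. Hence at least $\lfloor q/2\rfloor$ horizontal lines are not contained in $V_t$.

With probability at least $1/4$, the spine is a vertical line contained in $V_t$. Each incomplete horizontal line then contains a different neighbor of the component of $T[V_t]$ containing the spine. By (3),

$$\omega(T,\pi)\ge1+\lfloor q/2\rfloor\ge w/12 .$$

The passage to an LP is the same as in Theorem 3. □

In general, one logarithm in (2) is unavoidable.

**Theorem 5** *There are network matrices with arbitrarily large $m$ and $w=\Theta(m)$ for which a uniformly random ordering satisfies, for every basis $F$,*

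$$\mathbb{E}\,\omega(G_F,\pi)=O\!\left(\frac{w}{\log w}\right),\qquad \mathbb{E}\,S_1(G_F,\pi)=O\!\left(\frac{w^2}{\log^2 w}\right).$$

*Proof* Take networks on cubic expanders, whose treewidth is linear in $m$ [10]. For a basis $F$, the graph $G_F$ is a tree of maximum degree at most 3.

By the path theorem, two vertices at distance $D$ in this tree produce a nonzero exactly when they come last among the $D+1$ vertices of the path joining them. This has probability $2/(D(D+1))$. At most $3\sqrt m$ vertices lie within distance $\frac12\log m$ of any vertex. Separating near and distant pairs gives

$$\mathbb{E}\,S_1(G_F,\pi)\le m+\tfrac32m^{3/2}+\frac{4m^2}{\log^2m}.$$

By (4) and Jensen's inequality, $\mathbb{E}\,\omega\le(2\,\mathbb{E}\,S_1)^{1/2}=O(m/\log m)$. □

By Theorem 1, every deterministic ordering of these networks has a basis with a column of length at least $w$. A uniformly random ordering thus has an asymptotically better worst-case guarantee than any deterministic nested dissection.

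Among matrices satisfying (B), the largest possible ratio $w/\rho(\mathbf{A})$ therefore grows at least like $\log w$ and at most like $\log^2w$. We have not determined which order is correct. The constant $\gamma$ is small, and the bounds concern worst-case data, so they do not conflict with the Netlib results in [8]. They show that a guarantee much better than the barrier factor requires an ordering that uses the LP data or the current free set.

## References

1. Agarwal, P.K., Cormode, G., Huang, Z., Phillips, J.M., Wei, Z., Yi, K.: Mergeable summaries. ACM Trans. Database Syst. **38**, article 26 (2013)
2. Agrawal, A., Klein, P., Ravi, R.: Cutting down on fill using nested dissection: provably good elimination orderings. In: George, A., Gilbert, J.R., Liu, J.W.H. (eds.) Graph Theory and Sparse Matrix Computation, pp. 31–55. Springer, New York (1993)
3. Bienstock, D., Robertson, N., Seymour, P., Thomas, R.: Quickly excluding a forest. J. Combin. Theory Ser. B **52**, 274–283 (1991)
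4. Bodlaender, H.L., Gilbert, J.R., Hafsteinsson, H., Kloks, T.: Approximating treewidth, pathwidth, frontsize, and shortest elimination tree. J. Algorithms **18**, 238–255 (1995)
5. Chekuri, C., Chuzhoy, J.: Large-treewidth graph decompositions and applications. In: Proceedings of the 45th ACM Symposium on Theory of Computing, pp. 291–300 (2013)
6. Chuzhoy, J., Tan, Z.: Towards tight(er) bounds for the excluded grid theorem. J. Combin. Theory Ser. B **146**, 219–265 (2021)
7. Davis, T.A., Hager, W.W.: Modifying a sparse Cholesky factorization. SIAM J. Matrix Anal. Appl. **20**, 606–627 (1999)
8. Davis, T.A., Hager, W.W.: A sparse proximal implementation of the LP dual active set algorithm. Math. Program. **112**, 275–301 (2008)
9. Diestel, R., Jensen, T.R., Gorbunov, K.Yu., Thomassen, C.: Highly connected sets and the excluded grid theorem. J. Combin. Theory Ser. B **75**, 61–73 (1999)
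10. Grohe, M., Marx, D.: On tree width, bramble size, and expansion. J. Combin. Theory Ser. B **99**, 218–228 (2009)
11. van den Heuvel, J., Kierstead, H.A.: Uniform orderings for generalized coloring numbers. European J. Combin. **91**, 103214 (2021)
12. Hoffman, A.J., Martin, M.S., Rose, D.J.: Complexity bounds for regular finite difference and finite element grids. SIAM J. Numer. Anal. **10**, 364–369 (1973)
13. Leaf, A., Seymour, P.: Tree-width and planar minors. J. Combin. Theory Ser. B **111**, 38–53 (2015)
14. Lipton, R.J., Rose, D.J., Tarjan, R.E.: Generalized nested dissection. SIAM J. Numer. Anal. **16**, 346–358 (1979)
15. Robertson, N., Seymour, P., Thomas, R.: Quickly excluding a planar graph. J. Combin. Theory Ser. B **62**, 323–348 (1994)
16. Rose, D.J., Tarjan, R.E., Lueker, G.S.: Algorithmic aspects of vertex elimination on graphs. SIAM J. Comput. **5**, 266–283 (1976)
17. Seymour, P.D., Thomas, R.: Graph searching and a min-max theorem for tree-width. J. Combin. Theory Ser. B **58**, 22–33 (1993)
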